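\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qm}{q_{\max}}

\title{On the consensus value of three-body averaging dynamics\\ on hypergraphs without spectral assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

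\begin{document}
\maketitle

\begin{abstract}
When agents interact in groups, repeated averaging need not preserve the average opinion. Cruciani, Giacomelli, and Lee proved that a three-body averaging dynamics with random binary initial states reaches the shifted average predicted by the mean-field model, provided the hypergraph is dense enough and mixes rapidly. They suggested that the prediction might hold on general hypergraphs. We remove the mixing assumption and show that the relevant parameter is local: it is the probability $q$ that two independent random-walk steps from a common stationary vertex coincide. For biased initial states the prediction holds on all connected hypergraphs with $q\to0$, with the same bound on the convergence time. This condition is optimal: for the exponential interaction and a sufficiently strong bias, the expected consensus value differs from the prediction by $\Theta(q)$ on every connected hypergraph. Under a further non-spectral condition we also determine the fluctuations of the consensus value. This gives the prediction for unbiased states, where the degree required of a nearly regular hypergraph with bounded codegrees drops from $\omega(\sqrt n\log n)$ to $\omega(\log n)$.
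\end{abstract}

\section{Introduction}

In the model of DeGroot~\cite{DeG74}, the agents of a network repeatedly replace their opinions by the mean opinion of their neighbors. On a connected non-bipartite graph they agree in the limit on the degree-weighted average $\bar\mu$ of the initial opinions. The reason is a conservation law. Bottlenecks in the graph delay the agreement, but they do not change its value.

Group effects destroy this conservation law. Neuh\"auser, Mellor, and Lambiotte~\cite{NML20} proposed a model on 3-uniform hypergraphs in which the influence of a pair $\{j,k\}$ on a third agent depends on the disagreement $|x_j-x_k|$. They observed that the consensus moves away from the initial average. The model has been extended to larger groups~\cite{SNL21}, and conditions for consensus and for conservation are given in~\cite{Sha22}. Continuum limits are known for multi-agent systems on hypergraphs~\cite{APP24} and for nonlinear opinion dynamics on graphs~\cite{XBJ26}, with trajectory estimates that deteriorate over time. The limit of randomized \emph{linear} averaging is studied in~\cite{BCG+22,EPP22}.

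The closest work to ours is that of Cruciani, Giacomelli, and Lee~\cite{CGL23}, which to our knowledge is the best available result on the value of the shift. They consider a discrete-time version of the model with weights $s(\lambda|x_j-x_k|)$ and independent initial states, equal to $+1$ with probability $p$ and to $-1$ otherwise. Their main theorem states that, with high probability,
\begin{equation}\label{eq:formula}
x_i^{(t)}=\bar\mu\left(\frac{1}{1-2p(1-p)(1-s(2\lambda))}\pm o(1)\right)
\quad\text{for all $i$ and all } t\ge T=O\!\left(\frac{\log n}{\log(1/\nu)}\right).
\end{equation}
Here $n$ is the number of vertices and $1-\nu$ is the absolute spectral gap of the random walk $P$ associated with the hypergraph. To describe their hypotheses, let $\pi$ be the stationary distribution of $P$, let $\Delta$ be the ratio of the largest to the smallest degree, and put
\begin{equation}\label{eq:q}
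q_i:=\sum_j P_{ij}^2,\qquad q:=\sum_i\pi_iq_i,\qquad \qm:=\max_i q_i,\qquad \varepsilon:=\sqrt{\qm\log n}.
\end{equation}
Up to a constant factor in $\varepsilon$, they require all degrees to be $\omega(\log n)$ and
\begin{equation}\label{eq:old}
\frac{\nu^m}{1-\nu}\sqrt{\Delta n}\le m\varepsilon=o(1)\quad\text{for some }m\in\mathbb N.
\end{equation}
For $p=1/2$ they make further assumptions, which imply $\varepsilon^2=o(\|\pi\|_2)$ and $\|\pi\|_\infty=o(\|\pi\|_2)$. On the basis of simulations, they suggest that \eqref{eq:formula} might hold for general topologies.

\paragraph{Our contribution}
We prove \eqref{eq:formula} with no assumption on $\nu$, and we identify an obstruction to its validity (Theorems~\ref{thm:main} and~\ref{thm:converse}).
\begin{enumerate}
\item For $p\ne1/2$, \eqref{eq:formula} holds on all connected hypergraphs with $q=o(1)$. If codegrees are bounded, this just says that the average degree diverges, however slowly.
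\item For $s(x)=e^x$, every $0<|\lambda|<1/2$, and every $p\in(0,1)$ close enough to $0$ or $1$, the bias of the prediction is $\Theta(q)$ on every connected hypergraph. For these parameters, \eqref{eq:formula} holds \emph{if and only if} $q=o(1)$. In particular it does not hold for general topologies.
\item We find the fluctuations of the consensus value on the scale $\|\pi\|_2$, which yields a central limit theorem and the case $p=1/2$ of \eqref{eq:formula}. When the maximum degree is comparable to the average degree, $\varepsilon=o(1)$ is the only condition needed.
\end{enumerate}
Our conditions on the hypergraph follow from those of~\cite{CGL23}. As an illustration, take a ring with interactions of range $\ell$. Condition \eqref{eq:old} forces $\ell\gg n^{4/5}$, whereas we need $\ell\to\infty$ for $p\neq1/2$ and $\ell\gg\log n$ for $p=1/2$. We do not obtain a characterization for $p=1/2$, but we show that $q=o(1)$ alone is not sufficient there.

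\subsection{Link to quadratic backward equations}

We take from~\cite{CGL23} the idea that the shift is created in the first step, which can be computed exactly. There the later steps are controlled by a perturbation series, whose size grows with the mixing time. We treat them instead as a discrete equation of the form $\partial_t x=\nabla^2x+O(|\nabla x|^2)$. Such equations are classically compared with the heat equation through the Cole--Hopf substitution $x\mapsto e^{\kappa x}$, which is also a basic tool for quadratic backward stochastic differential equations~\cite{Kob00}. We show that an exact comparison of this kind holds on every hypergraph.

For the fluctuations we use a second idea from that theory: the difference of two solutions is represented by the stochastic exponential of a martingale of bounded mean oscillation (see~\cite{Kaz94}, and~\cite{CR16} for discrete time). In our setting this exponential has to be estimated along a random walk conditioned on its endpoint, and the randomness of the initial state is what makes the conditioning affordable.

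\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:linear} collects facts about linear averaging. Section~\ref{sec:main} contains the two theorems and derives them from estimates proved afterwards. The deterministic estimates are in Section~\ref{sec:nonlinear}, the probabilistic ones in Section~\ref{sec:random}, and the lower bounds in Section~\ref{sec:necessity}. Section~\ref{sec:examples} gives examples.

\section{Notation and definitions}\label{sec:notation}

\paragraph{Hypergraph}
Throughout, $\Gamma=(V,H)$ is a connected simple 3-uniform hypergraph on $n\ge3$ vertices, and $N_i:=\{\{j,k\}:\{i,j,k\}\in H\}$. We write $\langle h(j,k)\rangle_i$ for the mean of $h$ over the $2|N_i|$ \emph{ordered} pairs $(j,k)$ with $\{j,k\}\in N_i$.

\paragraph{Dynamics}
Put $w(u):=s(\lambda|u|)$. The dynamics is $\bx^{(t+1)}=\cT(\bx^{(t)})$, where for $\bx\in[-1,1]^n$
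\begin{equation}\label{eq:dyn}
\cT(\bx)_i:=\frac{\big\langle w(x_j-x_k)\,\frac{x_j+x_k}{2}\big\rangle_i}{\langle w(x_j-x_k)\rangle_i}
=\frac{\langle w(x_j-x_k)\,x_j\rangle_i}{\langle w(x_j-x_k)\rangle_i}.
\end{equation}

\begin{assumption}[Weights]\label{ass:w}
The function $w$ is positive and Lipschitz on $[-2,2]$, and $w(0)=1$.
\end{assumption}

This assumption is always in force. It covers $s(x)=e^x$ for every real $\lambda$, and it does not require $s$ to be analytic. Positivity, which is not listed explicitly in~\cite{CGL23}, makes the update a weighted average (see also Remark~\ref{rem:compare}). Thus $\max_ix_i^{(t)}$ is nonincreasing in $t$ and $\min_ix_i^{(t)}$ is nondecreasing.

\paragraph{Motif graph}
For $i\neq j$, the codegree $W_{ij}$ is the number of hyperedges containing $i$ and $j$, and $W_{ii}:=0$. Let
\[
D_i:=\sum_jW_{ij}=2|N_i|,\qquad P_{ij}:=\frac{W_{ij}}{D_i},\qquad \pi_i:=\frac{D_i}{\sum_jD_j}\ge n^{-3}.
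\]
Then $\langle y_j\rangle_i=(P\by)_i$ and $\pi_iP_{ij}=\pi_jP_{ji}$. The graph with weights $W$ is connected and contains a triangle, so $\nu:=\max(|\lambda_2(P)|,|\lambda_n(P)|)<1$. Besides the parameters in \eqref{eq:q}, we use
\[
K:=\|\pi\|_\infty/\|\pi\|_2^2 ,
\]
where the norms are the unweighted ones. We have $1\le K\le\sqrt n$. Also, $K$ is at most $n\|\pi\|_\infty$, the ratio of the maximum to the average degree.

\paragraph{Means and variances}
Scalar functions and inequalities are applied to vectors entrywise. We set $\pi(\by):=\sum_i\pi_iy_i$ and $\Var_\pi(\by):=\pi(\by^2)-\pi(\by)^2$. The local variance is
\[
\cV(\by):=P(\by^2)-(P\by)^2,\qquad\text{that is,}\qquad \cV_i(\by)=\tfrac12\sum_{j,l}P_{ij}P_{il}(y_j-y_l)^2 .
\]

\paragraph{Probability and asymptotic notation}
A $p$-Rademacher vector has independent entries equal to $+1$ with probability $p$ and to $-1$ otherwise. We write $\mu:=2p-1$ and $\bar\mu:=\pi(\bx^{(0)})$. The positive constants $c,C$ may change from line to line and depend only on $w$. Asymptotic statements refer to sequences of hypergraphs with $n\to\infty$ and with $w,p$ fixed. ``With high probability'' means with probability $1-o(1)$, and $X_n=o_\Pr(a_n)$ means that $X_n/a_n\to0$ in probability.

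\section{Linear interaction}\label{sec:linear}

If $w\equiv1$, then $\cT=P$ and the consensus value is $\bar\mu$. For a $p$-Rademacher initial state, $\bar\mu$ has mean $\mu$ and variance $4p(1-p)\|\pi\|_2^2$. By Lindeberg's theorem,
\begin{equation}\label{eq:clt}
\frac{\bar\mu-\mu}{\|\pi\|_2}\ \Longrightarrow\ \mathcal N(0,4p(1-p))\qquad\text{if }\|\pi\|_\infty=o(\|\pi\|_2).
\end{equation}
Since $P$ is self-adjoint in $L^2(\pi)$, we have $\Var_\pi(P\by)\le\nu^2\Var_\pi(\by)$, and hence
\begin{equation}\label{eq:poincare}
\pi(\cV(\by))=\Var_\pi(\by)-\Var_\pi(P\by)\ge(1-\nu)\Var_\pi(\by).
\end{equation}

\begin{lemma}\label{lem:param}
We have $1/n\le\|\pi\|_\infty\le\nu$ and $1/n\le\|\pi\|_2^2\le q\le2\nu$.
\end{lemma}
\begin{proof}
Let $\mathbf e_j$ be the $j$-th coordinate vector, so that $\Var_\pi(\mathbf e_j)\le\pi_j$. As $P_{jj}=0$, we have $0=\pi(\mathbf e_j\cdot P\mathbf e_j)\ge\pi_j^2-\nu\pi_j$, so $\pi_j\le\nu$. Next,
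\[
q=\sum_j\pi\big((P\mathbf e_j)^2\big)=\|\pi\|_2^2+\sum_j\Var_\pi(P\mathbf e_j).
\]
The last sum lies in $[0,\nu^2]$, and $1/n\le\|\pi\|_2^2\le\|\pi\|_\infty$.
\end{proof}

\section{Nonlinear three-body interaction}\label{sec:main}

\subsection{Mean-field model}

Let $\theta:=s(2\lambda)-1>-1$. For binary states we have $w(x_j-x_k)=1+\theta(1-x_jx_k)/2$, and pairs that disagree have mean zero. As in~\cite{CGL23}, the first step is therefore
\begin{equation}\label{eq:first}
x_i^{(1)}=g\Big(\langle x^{(0)}_j\rangle_i,\ \langle x_j^{(0)}x_k^{(0)}\rangle_i\Big),\qquad g(m,r):=\frac{m}{1+\theta(1-r)/2}.
\end{equation}
The function $g$ is smooth on $[-1,1]^2$. The mean-field model replaces its two arguments by their expectations $\mu$ and $\mu^2$. Accordingly we define
\[
f(u):=g(u,u^2),\qquad \zeta:=1+2p(1-p)\theta,\qquad\text{so that}\qquad f(\mu)=\mu/\zeta\in[-1,1].
\]
The factor in \eqref{eq:formula} is $1/\zeta$.

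\subsection{General case}

For $p\ne1/2$ our only assumption on the hypergraph is $q=o(1)$. For $p=1/2$ the predicted value is itself of order $\|\pi\|_2$, so we have to resolve the fluctuations. We do so under the following assumption, either alternative of which implies $q=o(1)$.

\begin{assumption}[Extra assumption for the fluctuations]\label{ass:fluct}
Either $\varepsilon\log(eK)=o(1)$ or $q=o(\|\pi\|_2)$.
\end{assumption}

\begin{theorem}[Convergence]\label{thm:main}
Let $\Gamma$ be a connected 3-uniform hypergraph, let $w$ satisfy Assumption~\ref{ass:w}, and let $\bx^{(0)}$ be $p$-Rademacher with $p\in[0,1]$. Then $\bx^{(t)}$ converges to a consensus $x^*\one$, and the following hold.
\begin{enumerate}
\item[(i)] $|\Ex x^*-f(\mu)|\le Cq$ and $\Ex|x^*-f(\mu)|\le C(q+\|\pi\|_2)$.
\item[(ii)] With probability at least $1-C\sqrt q$, we have $\|\bx^{(t)}-x^*\one\|_\infty\le Cn^{3/2}\nu^{c(t-1)}$ for all $t\ge1$.
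\item[(iii)] Under Assumption~\ref{ass:fluct},
\begin{equation}\label{eq:fluct}
x^*=\Ex x^*+f'(\mu)(\bar\mu-\mu)+o_\Pr(\|\pi\|_2).
\end{equation}
If also $\|\pi\|_\infty=o(\|\pi\|_2)$, then $(x^*-\Ex x^*)/\|\pi\|_2\Longrightarrow\mathcal N\big(0,4p(1-p)f'(\mu)^2\big)$.
\item[(iv)] If $p\ne1/2$ and $q=o(1)$, then \eqref{eq:formula} holds with high probability. The same is true for $p=1/2$ if Assumption~\ref{ass:fluct} holds and $\|\pi\|_\infty=o(\|\pi\|_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Convergence is part of Proposition~\ref{prop:consensus}. Write
\begin{equation}\label{eq:residual}
x^*=f(\mu)+f'(\mu)(\bar\mu-\mu)+\mathcal R .
\end{equation}

(i) Proposition~\ref{prop:residual} gives $|\Ex\mathcal R|\le Cq$ and $\Ex|\mathcal R|\le C(q+\sqrt{q\|\pi\|_2})$. Moreover, $\bar\mu-\mu$ is centered and $\Ex|\bar\mu-\mu|\le\|\pi\|_2$.

(ii) The same proposition gives $\Ex\Var_\pi(\bx^{(1)})\le Cq$. By Markov's inequality and Lemma~\ref{lem:param}, $\Var_\pi(\bx^{(1)})\le\sqrt q\le\sqrt{2\nu}$ with probability at least $1-C\sqrt q$. Now apply Lemma~\ref{lem:speed} to $\bx^{(1)}$.

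(iii) If $q=o(\|\pi\|_2)$, then $\Ex|\mathcal R|=o(\|\pi\|_2)$ by the bound just quoted. If $\varepsilon\log(eK)=o(1)$, then $\Var(\mathcal R)=o(\|\pi\|_2^2)$ by Proposition~\ref{prop:variance}. In both cases $\mathcal R-\Ex\mathcal R=o_\Pr(\|\pi\|_2)$, which is \eqref{eq:fluct}. The limit law follows from \eqref{eq:clt}.

(iv) In both cases $q=o(1)$. By (ii) and $\nu\ge1/n$, there is $T=O(\log n/\log(1/\nu))$ such that, with high probability, $\|\bx^{(t)}-x^*\one\|_\infty\le1/n=o(\|\pi\|_2)$ for all $t\ge T$. If $p\ne1/2$, then (i) and $\|\pi\|_2\le\sqrt q$ give $x^*\to\mu/\zeta$ and $\bar\mu\to\mu\ne0$ in probability, which proves the claim. If $p=1/2$, then $\Ex x^*=0$ because $\cT$ is odd, and $f'(0)=1/\zeta$. So \eqref{eq:fluct} reads $x^*=\bar\mu/\zeta+o_\Pr(\|\pi\|_2)$. By \eqref{eq:clt}, a term that is $o_\Pr(\|\pi\|_2)$ is also $o_\Pr(|\bar\mu|)$.
\end{proof}

\begin{remark}[Comparison of the assumptions]\label{rem:compare}
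Condition \eqref{eq:old} implies $q\le\varepsilon^2=o(1)$. The further assumptions of~\cite{CGL23} for $p=1/2$ imply $q=o(\|\pi\|_2)$ and $\|\pi\|_\infty=o(\|\pi\|_2)$. So (iv) covers all the hypergraphs treated there. When $\varepsilon=o(1)$, Lemma~\ref{lem:first} and a union bound show that, with high probability, all states at times $t\ge1$ lie in an interval of length $o(1)$. In that case $w$ can be redefined away from $0$ and $\pm2$, so (iv) only needs $w(0)=1$, $w(2)>0$, and $w$ Lipschitz near $0$.
\end{remark}

The first bound in (i) has the right order on every hypergraph.

\begin{theorem}[Necessity]\label{thm:converse}
Suppose that $s(x)=e^x$ and $0<|\lambda|\le1/2$, or that $s$ is analytic at $0$ with $s(0)=s'(0)=1$ and $|\lambda|>0$ is small enough in terms of $s$. There is $p_0>0$, depending only on $w$, such that if $0<\min(p,1-p)\le p_0$, then every connected 3-uniform hypergraph satisfies
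\[
c\,p(1-p)\,q\ \le\ |\Ex x^*-f(\mu)|\ \le\ Cq .
\]
For such $p$, \eqref{eq:formula} holds with high probability if and only if $q=o(1)$.
\end{theorem}
\begin{proof}
Since $\cT$ is odd, we may assume $p\le p_0$. The lower bound is Proposition~\ref{prop:lower}. The upper bound and the ``if'' direction are in Theorem~\ref{thm:main}. Conversely, \eqref{eq:formula} implies that the bounded variable $x^*-\bar\mu/\zeta$ tends to $0$ in probability. Its expectation is $\Ex x^*-f(\mu)$, so $q\to0$.
\end{proof}

\section{On the nonlinear effect}\label{sec:nonlinear}

In this section the states are deterministic and lie in $[-1,1]^n$.

\subsection{On the comparison with the linear dynamics}

Let $\kappa:=1$ if $w\equiv1$, and otherwise let
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{0<u\le2}\ \frac2u\,\max\Big\{\log w(u),\ \frac1{w(u)}-1\Big\}.
\end{equation}
By Assumption~\ref{ass:w}, $0<\kappa<\infty$.

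\begin{lemma}[Exponential comparison]\label{lem:exp}
For every $\bx$ and both signs, $e^{\pm\kappa\cT(\bx)}\le Pe^{\pm\kappa\bx}$.
\end{lemma}
\begin{proof}
For $h\ge0$ we have $\tanh h\ge1-e^{-h}\ge h/(1+h)$. Integrating gives
\[
\log\cosh h\ge h-1+e^{-h}\qquad\text{and}\qquad\log\cosh h\ge h-\log(1+h).
\]
Use the first inequality with $h=\log w(u)$ if $w(u)\ge1$, and the second with $h=1/w(u)-1$ otherwise. In both cases $h\le\kappa|u|/2$, and the right side equals $\log w(u)-1+1/w(u)$. Hence
\[
\cosh(\kappa u/2)\ge w(u)\,e^{-1+1/w(u)}\qquad(|u|\le2).
\]
Fix $i$ and abbreviate $w=w(x_j-x_k)$, $m=(x_j+x_k)/2$, and $Z=\langle w\rangle_i$. Jensen's inequality for the weights $w/Z$ gives
\[
(Pe^{\pm\kappa\bx})_i=\Big\langle e^{\pm\kappa m}\cosh\frac{\kappa(x_j-x_k)}2\Big\rangle_i
\ge\big\langle w\,e^{\pm\kappa m-1+1/w}\big\rangle_i
\ge Z\,e^{\pm\kappa\cT(\bx)_i-1+1/Z}.
\]
Since $\log Z\ge1-1/Z$, the claim follows.
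\end{proof}

For $\rho\in[-1,1]$ let $G_\rho(u):=\cosh(2\kappa(u-\rho))-1$. On $[-1,1]$ we have $c(u-\rho)^2\le G_\rho(u)\le C(u-\rho)^2$.

\begin{lemma}[Dissipation]\label{lem:energy}
For every $\bx$ and every $\rho\in[-1,1]$, \ $G_\rho(\cT(\bx))+c\,\cV(\bx)\le PG_\rho(\bx)$.
\end{lemma}
\begin{proof}
Squaring Lemma~\ref{lem:exp} gives $e^{\pm2\kappa(\cT(\bx)-\rho)}\le Pe^{\pm2\kappa(\bx-\rho)}-\cV(e^{\pm\kappa(\bx-\rho)})$. By the double-sum formula for $\cV$, we have $\cV(e^{\pm\kappa(\bx-\rho)})\ge\kappa^2e^{-4\kappa}\cV(\bx)$. Average over the two signs.
\end{proof}

That the dynamics reaches some consensus also follows from general results on time-dependent averaging~\cite{Mor05}. The point of the next proposition is that \eqref{eq:value} does not depend on the topology.

\begin{proposition}[Consensus value]\label{prop:consensus}
For every $\bx$, the iterates $\cT^t(\bx)$ converge to a constant vector $F(\bx)\one$. With $v_t^2:=\Var_\pi(\cT^t(\bx))$,
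\begin{gather}
\|\cT^t(\bx)-F(\bx)\one\|_\infty\le2n^{3/2}v_t,\qquad v_t\le Ce^{-c(1-\nu)t}v_0,\label{eq:decay}\\
e^{\pm\kappa F(\bx)}\le\pi(e^{\pm\kappa\bx}),\qquad |F(\bx)-\pi(\bx)|\le C\Var_\pi(\bx).\label{eq:value}
\end{gather}
\end{proposition}
\begin{proof}
The quantity $\Phi(\bx):=\min_{|\rho|\le1}\pi(G_\rho(\bx))$ lies between $c\Var_\pi(\bx)$ and $C\Var_\pi(\bx)$. Lemma~\ref{lem:energy} and \eqref{eq:poincare} give $\Phi(\cT(\bx))\le(1-c(1-\nu))\Phi(\bx)$, and hence the bound on $v_t$. The intervals $[\min_i\cT^t(\bx)_i,\max_i\cT^t(\bx)_i]$ are nested. Their length is at most $2n^{3/2}v_t$, because $\pi_i\ge n^{-3}$. This proves convergence and \eqref{eq:decay}.

By Lemma~\ref{lem:exp}, $\pi(e^{\pm\kappa\cT^t(\bx)})$ is nonincreasing in $t$. This gives the first part of \eqref{eq:value}. It follows that
\[
\pm\kappa\big(F(\bx)-\pi(\bx)\big)\le\pi\big(e^{\pm\kappa(\bx-\pi(\bx))}\big)-1\le C\Var_\pi(\bx).\qedhere
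\]
\end{proof}

\begin{lemma}[Speed of convergence]\label{lem:speed}
If $\Var_\pi(\bx)\le\sqrt{2\nu}$, then $\|\cT^t(\bx)-F(\bx)\one\|_\infty\le Cn^{3/2}\nu^{ct}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
For every $\by$, the bound $|w(u)-1|\le C|u|$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:quad}
|\cT(\by)_i-(P\by)_i|=\frac{\big|\langle(w(y_j-y_k)-1)(y_j-(P\by)_i)\rangle_i\big|}{\langle w(y_j-y_k)\rangle_i}\le C\cV_i(\by).
\end{equation}
Take $\by=\cT^t(\bx)$ and $\mathbf z=\by-\pi(\by)\one$. Then $\cV(\by)\le P(\mathbf z^2)$, and the $L^2(\pi)$ norm of $P(\mathbf z^2)$ is at most $v_t^2+\nu\,\pi(\mathbf z^4)^{1/2}\le v_t^2+2\nu v_t$. Since $v_t\le Cv_0\le C\nu^{1/4}$, we get
\[
v_{t+1}\le C(\nu+v_t)v_t\le C\nu^{1/4}v_t .
\]
So $v_{t+1}\le\nu^{1/8}v_t$ if $\nu$ is below a constant $\nu_0>0$. If $\nu\ge\nu_0$, then $1-\nu\ge\nu_0\log(1/\nu)$. In both cases \eqref{eq:decay} gives the claim.
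\end{proof}

\subsection{On the difference of two trajectories}\label{sec:walk}

For an ordered pair $(j,k)$ in $N_i$, put
\[
a_i(\bx;j,k):=(x_j-(P\bx)_i)^2+(x_k-(P\bx)_i)^2+\cV_i(\bx),\qquad\text{so that}\quad\langle a_i(\bx;j,k)\rangle_i=3\cV_i(\bx).
\]

\begin{lemma}[Exact linearization]\label{lem:lin}
For all $\bx,\by$ and $i$ there are numbers $b_i(j,k)$ such that
\[
\cT(\bx)_i-\cT(\by)_i=\big\langle(1+b_i(j,k))(x_j-y_j)\big\rangle_i,\qquad\langle b_i(j,k)\rangle_i=0,
\]
and $b_i(j,k)^2\le C\big(a_i(\bx;j,k)+a_i(\by;j,k)\big)$.
\end{lemma}
\begin{proof}
Write $\phi=\bx-\by$, $w_x=w(x_j-x_k)$, $w_y=w(y_j-y_k)$, $Z=\langle w_x\rangle_i$, and $h=(y_j+y_k)/2-\cT(\by)_i$. Since $\langle w_yh\rangle_i=0$,
\[
Z\big(\cT(\bx)_i-\cT(\by)_i\big)=\langle w_x\phi_j\rangle_i+\langle(w_x-w_y)h\rangle_i .
\]
Let $d(j,k):=(w_x-w_y)/(\phi_j-\phi_k)$, with $d(j,k):=0$ if $\phi_j=\phi_k$. The function $d$ is bounded by the Lipschitz constant of $w$. It is antisymmetric in $(j,k)$, while $h$ is symmetric. So the last term above equals $2\langle d\,h\,\phi_j\rangle_i$, and $\langle d\,h\rangle_i=0$. The two identities therefore hold with
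\[
b_i:=(w_x-Z+2d\,h)/Z .
\]
Finally, $|w_x-Z|\le|w_x-1|+|Z-1|\le C(|x_j-x_k|+\cV_i(\bx)^{1/2})$, and $h^2\le Ca_i(\by;j,k)$ by \eqref{eq:quad}.
\end{proof}

We will iterate this lemma along a random walk that runs backward in time. Fix a horizon $\tau\ge2$ and draw $X_\tau$ from $\pi$. For $t=\tau-1,\dots,0$, let $(X_t,X_t')$ be a uniformly random ordered pair in $N_{X_{t+1}}$. Every $X_t$ has law $\pi$. Let $\cF_t$ be generated by $X_\tau$ and the pairs $(X_u,X_u')$ with $u\ge t$, so that the filtration grows as $t$ decreases. We write $\Ew$ for expectation over the walk alone. The energy of a trajectory along the walk is
\[
S(\bx):=\sum_{t=1}^{\tau-1}\alpha_t,\qquad\alpha_t:=a_{X_{t+1}}(\bx^{(t)};X_t,X_t').
\]

\begin{lemma}[Energy along the walk]\label{lem:walk}
For all $\tau\ge2$, $r\ge2$, and $\rho\in[-1,1]$,
\[
\Ew\big[S(\bx)^r\big]\le(Cr)^r\,\pi\big(|\bx^{(1)}-\rho|^{2r}\big).
\]
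\end{lemma}
\begin{proof}
Let $J:=G_\rho(x^{(1)}_{X_1})$. We have $\Ew[\alpha_t\mid\cF_{t+1}]=3\cV_{X_{t+1}}(\bx^{(t)})$. So Lemma~\ref{lem:energy} and induction on $t$ give
\begin{equation}\label{eq:telescope}
G_\rho\big(x^{(t)}_{X_t}\big)+c\,\Ew\Big[\sum_{1\le u<t}\alpha_u\,\Big|\,\cF_t\Big]\le\Ew[J\mid\cF_t]\qquad(1\le t\le\tau).
\end{equation}
Refine the filtration by inserting, between $\cF_{t+1}$ and $\cF_t$, the step that reveals only the unordered pair $\{X_t,X_t'\}$. Let $J^*$ be the maximum of the conditional expectations of $J$ along the refined filtration. Conditioning \eqref{eq:telescope} on the inserted step and on $\cF_{t+1}$ gives, respectively,
\[
\tfrac12\Big(G_\rho\big(x^{(t)}_{X_t}\big)+G_\rho\big(x^{(t)}_{X'_t}\big)\Big)\le J^*
\qquad\text{and}\qquad\big(PG_\rho(\bx^{(t)})\big)_{X_{t+1}}\le J^* .
\]
Hence $\alpha_t\le CJ^*$. Together with \eqref{eq:telescope} and $J\le J^*$, this yields
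\[
\Ew\Big[\sum_{1\le u\le t}\alpha_u\,\Big|\,\cF_t\Big]\le C\,\Ew[J^*\mid\cF_t].
\]
We finish with Garsia's argument~\cite{Gar73}. The partial sum $S_t:=\sum_{u=t}^{\tau-1}\alpha_u$ is $\cF_t$-measurable, and $S=S(\bx)=S_1$ satisfies
\[
S^r\le r\sum_u\alpha_uS_u^{r-1}=r\sum_t\big(S_t^{r-1}-S_{t+1}^{r-1}\big)\sum_{1\le u\le t}\alpha_u .
\]
Thus $\Ew S^r\le Cr\,\Ew[S^{r-1}J^*]$. H\"older's inequality and Doob's bound $\Ew(J^*)^r\le2^r\,\Ew J^r$ give $\Ew S^r\le(Cr)^r\,\Ew J^r$. Since $X_1$ has law $\pi$, the claim follows.
\end{proof}

\section{On the randomness of the initial state}\label{sec:random}

From now on $\bx^{(0)}$ is $p$-Rademacher and $x^*=F(\bx^{(1)})$.

\subsection{Useful concentration inequalities}

We use two standard facts about a function $h$ of independent random variables~\cite{BLM13}.

The \emph{bounded differences inequality} states that, if changing the $v$-th variable changes $h$ by at most $c_v$, then $\Pr(|h-\Ex h|>u)\le2\exp(-2u^2/\sum_vc_v^2)$.

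The \emph{Efron--Stein inequality} states that $\Var(h)\le\frac12\sum_v\Ex(h-h^v)^2$, where $h^v$ is the value of $h$ after the $v$-th variable is replaced by an independent copy.

\subsection{Concentration of the state $\bx^{(1)}$ and of the consensus value}

Let $\xi_j:=x_j^{(0)}-\mu$, and define
\[
L_i:=\langle\xi_j\rangle_i,\qquad R_i:=\langle\xi_j\xi_k\rangle_i,\qquad\delta_i:=|L_i|+|R_i| .
\]
The variables $L_i$ and $R_i$ are centered and uncorrelated, and $\Ex L_i^2=4p(1-p)q_i$. The arguments of $g$ in \eqref{eq:first} are $\mu+L_i$ and $\mu^2+2\mu L_i+R_i$.

\begin{lemma}[The state $\bx^{(1)}$]\label{lem:first}
For every $i$ and $u>0$ we have $\Pr(\delta_i>u)\le4e^{-cu^2/q_i}$, and so $\Ex\delta_i^{2r}\le(Crq_i)^r$ for $r\ge1$. Moreover, $|x_i^{(1)}-f(\mu)|\le C\delta_i$ and
\[
\big|x_i^{(1)}-f(\mu)-f'(\mu)L_i-\partial_2g(\mu,\mu^2)R_i\big|\le C\delta_i^2 .
\]
\end{lemma}
\begin{proof}
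Changing $x_v^{(0)}$ changes $L_i$ by at most $2P_{iv}$ and $R_i$ by at most $8P_{iv}$. So the tail bound follows from the bounded differences inequality. The remaining bounds are Taylor's formula for $g$ at $(\mu,\mu^2)$, since $f'(\mu)=(\partial_1g+2\mu\,\partial_2g)(\mu,\mu^2)$.
\end{proof}

\begin{proposition}[Size of the residual]\label{prop:residual}
We have $\Ex\Var_\pi(\bx^{(1)})\le Cq$. The residual in \eqref{eq:residual} satisfies $|\Ex\mathcal R|\le Cq$ and $\Ex|\mathcal R|\le C\big(q+\sqrt{q\|\pi\|_2}\big)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:first} gives $\Var_\pi(\bx^{(1)})\le C\pi(\delta^2)$ and $\Ex\pi(\delta^2)\le Cq$. Since $\pi(L)=\bar\mu-\mu$, the same lemma and \eqref{eq:value} give
\[
\big|\mathcal R-\partial_2g(\mu,\mu^2)\,\pi(R)\big|\le C\pi(\delta^2).
\]
The variable $\pi(R)=\sum_{j\ne k}\pi_jP_{jk}\xi_j\xi_k$ is centered. Its second moment is at most $2\sum_{j,k}\pi_j^2P_{jk}^2\le2\|\pi\|_\infty q\le2\|\pi\|_2\,q$.
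\end{proof}

\subsection{Fluctuations of the consensus value}

On sparse hypergraphs $q$ is much larger than $\|\pi\|_2$, so Proposition~\ref{prop:residual} does not resolve the fluctuations. We now show that the influence of vertex $v$ on $x^*$ is close to $f'(\mu)\pi_v$ in mean square.

\begin{proposition}[Variance of the residual]\label{prop:variance}
Let $\eta:=\varepsilon\log(eK)$. There is $c_0>0$, depending only on $w$, such that $\eta\le c_0$ implies
\[
\Var\big(x^*-f'(\mu)\bar\mu\big)\le C\eta^2\|\pi\|_2^2 .
\]
\end{proposition}
\begin{proof}
By bounded convergence, it suffices to prove the bound with $\pi(\bx^{(\tau)})$ in place of $x^*$, uniformly in $\tau\ge2$. For $v\in V$, let $\by^{(0)}$ be obtained from $\bx^{(0)}$ by resampling coordinate $v$, and let $\by^{(t)}$ be its trajectory. Put
\[
I_v:=\pi(\bx^{(\tau)})-\pi(\by^{(\tau)})-f'(\mu)\pi_v\big(x_v^{(0)}-y_v^{(0)}\big).
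\]
By the Efron--Stein inequality, we have to show that $\sum_v\Ex I_v^2\le C\eta^2\|\pi\|_2^2$.

\paragraph{The first step}
If $P_{iv}=0$, then $x_i^{(1)}=y_i^{(1)}$, and we set $\gamma_i:=0$. Otherwise let $m_{iv}$ be the mean of $x_k^{(0)}$ over the vertices $k$ with $\{i,v,k\}\in H$. In passing from $\by^{(0)}$ to $\bx^{(0)}$, the pair of arguments of $g$ in \eqref{eq:first} changes by $P_{iv}(x_v^{(0)}-y_v^{(0)})\cdot(1,2m_{iv})$. Therefore
\begin{equation}\label{eq:gamma}
x_i^{(1)}-y_i^{(1)}=P_{iv}\big(x_v^{(0)}-y_v^{(0)}\big)\gamma_i ,
\end{equation}
where $\gamma_i$ is the mean of $\partial_1g+2m_{iv}\partial_2g$ along the segment joining the two pairs of arguments. In particular $|\gamma_i|\le C$. Also, $\gamma_i$ differs from $(\partial_1g+2m_{iv}\partial_2g)(\mu,\mu^2)$ by at most $C(\delta_i(\bx^{(0)})+\delta_i(\by^{(0)}))$. Since $\sum_iP_{vi}m_{iv}=\mu+L_v$, Lemma~\ref{lem:first} and Jensen's inequality give
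\begin{equation}\label{eq:gammamean}
\Ex\Big(\sum_iP_{vi}\gamma_i-f'(\mu)\Big)^2\le C\qm .
\end{equation}

\paragraph{The later steps}
Run the walk of Section~\ref{sec:walk} independently of the initial states. For $1\le t<\tau$, apply Lemma~\ref{lem:lin} to $(\bx^{(t)},\by^{(t)})$ and let $b_t$ be the coefficient $b_{X_{t+1}}(X_t,X_t')$. Then $\Ew[b_t\mid\cF_{t+1}]=0$. Define
\[
\cE:=\prod_{t=1}^{\tau-1}(1+b_t),\qquad M:=\sum_{t=1}^{\tau-1}b_t,\qquad B:=\sum_{t=1}^{\tau-1}\big(b_t^2+\Ew[b_t^2\mid\cF_{t+1}]\big).
\]
Iterating Lemma~\ref{lem:lin} and then using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:repr}
\pi(\bx^{(\tau)})-\pi(\by^{(\tau)})=\Ew\big[\cE\,(x^{(1)}_{X_1}-y^{(1)}_{X_1})\big]
=\pi_v\big(x_v^{(0)}-y_v^{(0)}\big)\,\Ew[\cE\gamma_{X_1}\mid X_0=v].
\end{equation}
Since $\cV_i\le a_i$, Lemma~\ref{lem:lin} also gives
\begin{equation}\label{eq:B}
B\le C\big(S(\bx)+S(\by)\big).
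\end{equation}
The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. Applying it to one step at a time, as in~\cite{BT08}, we get
\begin{equation}\label{eq:super}
\Ew\,e^{hM-h^2B/2}\le1\qquad\text{for all }h\in\mathbb R .
\end{equation}

\paragraph{A good event}
Let $\cG$ be the event that all entries of $\bx^{(1)}$ and $\by^{(1)}$ are within $\delta_0$ of $f(\mu)$. On $\cG$ the same is true at all later times, so $|b_t|\le C\delta_0$. By \eqref{eq:B} and Lemma~\ref{lem:walk}, we also have $\Ew B^r\le(Cr\delta_0^2)^r$ for all $r\ge2$ on $\cG$. Fix the constant $\delta_0>0$ so small that $|b_t|\le1/2$ and $\Ew e^{32B}\le2$ on $\cG$. Then, on $\cG$,
\begin{equation}\label{eq:good}
e^{M-B}\le\cE\le e^M,\qquad\Ew\,\cE^4\le\big(\Ew e^{8M-32B}\big)^{1/2}\big(\Ew e^{32B}\big)^{1/2}\le2 .
\end{equation}
If $c_0$ is small enough, Lemma~\ref{lem:first} gives $\Pr(\cG^c)\le8n\,e^{-c\delta_0^2/\qm}\le n^{-3}$.

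Let $\Q$ be the law of the following experiment. Choose $v$ with probability $\pi_v^2/\|\pi\|_2^2$, then draw $\bx^{(0)}$ and $\by^{(0)}$, and independently draw the walk conditioned on $X_0=v$. By reversibility, given $X_0=v$ the vertex $X_1$ has law $(P_{vi})_i$. We use $|I_v|\le C$ outside $\cG$. On $\cG$ we write $\cE\gamma_{X_1}=\gamma_{X_1}+(\cE-1)\gamma_{X_1}$ in \eqref{eq:repr} and apply \eqref{eq:gammamean} and Jensen's inequality. This gives
\[
\sum_v\Ex I_v^2\le Cn^{-2}+C\|\pi\|_2^2\Big(\qm+\Ex_\Q\big[(\cE-1)^2;\cG\big]\Big).
\]
Since $n^{-2}\le\qm\|\pi\|_2^2$ and $\qm\le\eta^2$, it remains to prove that
\begin{equation}\label{eq:goal}
\Ex_\Q\big[(\cE-1)^2;\cG\big]\le C\eta^2 .
\end{equation}

\paragraph{Tail bounds}
Under $\Q$, the pair formed by $\bx^{(0)}$ and the walk has density $\pi_{X_0}/\|\pi\|_2^2\le K$ with respect to the law of a $p$-Rademacher vector and an independent unconditioned walk. The same holds with $\by^{(0)}$ in place of $\bx^{(0)}$. Note that $S(\bx)$ is a function of the first pair only, and $S(\by)$ of the second. So \eqref{eq:B}, Lemma~\ref{lem:walk} with $\rho=f(\mu)$, and Lemma~\ref{lem:first} give $\Ex_\Q B^r\le K(Cr^2\qm)^r$ for $r\ge2$. Markov's inequality with $r$ a small multiple of $u$ yields
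\[
\Q(B>u^2\qm)\le CKe^{-c_1u}\qquad(u>0)
\]
for a constant $c_1>0$.

Next, fix $v$ and the initial states. By \eqref{eq:super} with $h=\pm5\varepsilon/(u\qm)$, the unconditioned walk satisfies both $|M|>5u\varepsilon$ and $B\le u^2\qm$ with probability at most $2e^{-25\varepsilon^2/(2\qm)}\le2n^{-12}$. Conditioning on $X_0=v$ costs a factor $1/\pi_v\le n^3$.

Put $U:=\max\{|M|/(5\varepsilon),\sqrt{B/\qm}\}$ and $u_1:=9\log n/c_1$. The two estimates combine to give
\begin{equation}\label{eq:tail}
\Q(U>u)\le CKe^{-c_1u}+2n^{-9}\le C'Ke^{-c_1u}\qquad(0<u\le u_1).
\end{equation}

\paragraph{Conclusion}
On $\cG\cap\{U\le u_1\}$ we have $B\le u_1\qm U\le C\varepsilon^2U$. So \eqref{eq:good} gives $|\log\cE|\le C\varepsilon U$, and hence $(\cE-1)^2\le C\varepsilon^2U^2e^{C\varepsilon U}$. By \eqref{eq:tail}, $\min(U,u_1)$ is stochastically dominated by $C(\log(eK)+\Xi)$, where $\Xi$ is a standard exponential variable. For $c_0$ small, the contribution of this event to \eqref{eq:goal} is therefore at most
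\[
C\,\Ex\big[(\eta+\varepsilon\Xi)^2e^{C(\eta+\varepsilon\Xi)}\big]\le C\eta^2 .
\]
For the remaining event, \eqref{eq:tail} gives $\Q(U>u_1)\le CKn^{-9}\le Cn^{-8}$, and \eqref{eq:good} gives $\Ex_\Q[\cE^4;\cG]\le2n^3$. By the Cauchy--Schwarz inequality, $\cG\cap\{U>u_1\}$ contributes at most $Cn^{-5/2}\le C\eta^2$. This proves \eqref{eq:goal}.
\end{proof}

\section{On the necessity of the assumptions}\label{sec:necessity}

\subsection{Biased initial states}

The first step misses the mean-field value by a term of order $q$, and the later steps may contribute a term of the same order. The explicit constant \eqref{eq:kappa} is good enough to exclude a cancellation when $p$ is small.

\begin{proposition}[Lower bound on the bias]\label{prop:lower}
Let $s$ and $\lambda$ be as in Theorem~\ref{thm:converse}, and let $\sigma$ be the sign of $\lambda$. There is $p_0>0$, depending only on $w$, such that $\sigma\,(f(\mu)-\Ex x^*)\ge c\,p\,q$ for all $0<p\le p_0$.
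\end{proposition}
\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $w$, and $p$ is sufficiently small. Note that $\theta$ has sign $\sigma$, that $f(\mu)=-1+O(p)$, and that $\zeta=1+O(p)$. Fix $i$, and put
\[
\beta:=\frac\theta{1+\theta},\qquad Z:=\big\langle w(x_j^{(0)}-x_k^{(0)})\big\rangle_i,\qquad Y:=x_i^{(1)}-f(\mu),\qquad y:=x_i^{(1)}+1\in[0,2].
\]
We will show that
\begin{equation}\label{eq:lowergoal}
\Ex e^{\sigma\kappa Y}\le1-c\,p\,q_i .
\end{equation}
This suffices, because \eqref{eq:value} then gives $1+\sigma\kappa(\Ex x^*-f(\mu))\le\Ex e^{\sigma\kappa(x^*-f(\mu))}\le1-cpq$.

\paragraph{Second moments}
We have $Z-\zeta=-\theta(\mu L_i+R_i/2)$, and so
\[
ZY=L_i-f(\mu)(Z-\zeta)=(1+\theta\mu f(\mu))L_i+\tfrac12\theta f(\mu)R_i .
\]
Thus $\Ex[ZY]=0$. Since $1+\theta\mu f(\mu)=1+\theta+O(p)$ and $L_i,R_i$ are uncorrelated, we also get
\begin{equation}\label{eq:Ylower}
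\Ex Y^2\ge c\,\Ex(ZY)^2\ge c\,p\,q_i .
\end{equation}
Let $p^2+A$ be the fraction of pairs in $N_i$ whose two initial states are $+1$, so that $\Ex A=0$. The indicators of two such pairs are independent if the pairs are disjoint, and have covariance at most $p^2$ otherwise. Two independent uniform pairs in $N_i$ intersect with probability at most $\sum_j(2P_{ij})^2=4q_i$. Hence $\Ex A^2\le4p^2q_i$, and \eqref{eq:Ylower} gives
\begin{equation}\label{eq:AY}
\Ex|AY|\le C\sqrt p\;\Ex Y^2 .
\end{equation}

\paragraph{The exponential moment}
If $\chi$ is the fraction of pairs in $N_i$ that disagree, then $Z=1+\theta\chi$ and $\mu+L_i=2(p^2+A)+\chi-1$. So $L_i=2A+(Z-\zeta)/\theta$. Substituting this into $ZY=L_i-f(\mu)(Z-\zeta)$ gives
\begin{equation}\label{eq:Z}
Z-\zeta=\beta_p(ZY-2A),\qquad\beta_p:=\frac{\theta}{1-\theta f(\mu)}=\beta+O(p).
\end{equation}
From $\Ex[ZY]=0$ we have $\zeta\,\Ex Y=-\Ex[(Z-\zeta)Y]$. By \eqref{eq:AY} and \eqref{eq:Z}, it follows that
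\[
\Ex Y=-\beta\,\Ex[ZY^2]+O(\sqrt p)\,\Ex Y^2 .
\]
Let $\psi(u):=(e^u-1-u)/u^2$, with $\psi(0):=1/2$. Since $Y=y+O(p)$,
\[
\frac{\Ex e^{\sigma\kappa Y}-1}{\kappa}=\sigma\Ex Y+\kappa\,\Ex[Y^2\psi(\sigma\kappa Y)]
=-\Ex\Big[Y^2\big(|\beta|Z-\kappa\psi(\sigma\kappa y)\big)\Big]+O(\sqrt p)\,\Ex Y^2 .
\]
In view of \eqref{eq:Ylower}, \eqref{eq:AY}, and $|Y|\le2$, the bound \eqref{eq:lowergoal} follows once we prove the pointwise inequality
\begin{equation}\label{eq:pointwise}
|\beta|Z-\kappa\psi(\sigma\kappa y)\ge c-C(p+|A|).
\end{equation}

\paragraph{The pointwise inequality}
By \eqref{eq:Z}, we have $Z=1+\beta yZ+O(p+|A|)$.

\smallskip\noindent
\underline{Case $s(x)=e^x$, $0<\lambda\le1/2$.} Here $\kappa=2\lambda\le1$ and $\beta=1-e^{-\kappa}\ge0.6\kappa$. As $Z\ge1$,
\[
\beta Z\ge\beta(1+\beta y)-C(p+|A|)\ge\kappa(0.6+0.36\,\kappa y)-C(p+|A|).
\]
The function $\psi$ is convex and $\psi(2)<1.1$, so $\psi(\kappa y)\le0.5+0.3\,\kappa y$. This gives \eqref{eq:pointwise}.

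\smallskip\noindent
\underline{Case $s(x)=e^x$, $\lambda<0$.} Here $\kappa=e^{2|\lambda|}-1=-\beta$, so $Z=(1+\kappa y)^{-1}+O(p+|A|)$. The function
\[
\frac1{1+u}-\psi(-u)=\frac{1-(1+u)e^{-u}}{u^2(1+u)}
\]
is continuous and positive on $[0,2\kappa]$, with value $1/2$ at $0$. This gives \eqref{eq:pointwise}.

\smallskip\noindent
\underline{Case of general $s$ and small $|\lambda|$.} As $\lambda\to0$, both $\kappa$ and $|\beta|$ equal $(2+o(1))|\lambda|$, while $Z\to1$ and $\psi(\sigma\kappa y)\to1/2$ uniformly. So the left side of \eqref{eq:pointwise} is at least $|\lambda|/2$ when $|\lambda|$ is small.
\end{proof}

\subsection{Unbiased initial states}

For $p=1/2$, a small part of the hypergraph can carry most of the fluctuations. The next example, which has two dominant vertices, shows that $o$ cannot be replaced by $O$ in the second alternative of Assumption~\ref{ass:fluct}.

\begin{proposition}\label{prop:book}
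Let $p=1/2$ and $s(x)=e^x$, and let $\lambda<1/2$ be close enough to $1/2$. There are connected hypergraphs with $q=O(\|\pi\|_2)=o(1)$ for which both \eqref{eq:formula} and \eqref{eq:fluct} fail.
\end{proposition}
\begin{proof}
Take a complete 3-uniform hypergraph on $N$ vertices. Add two hubs $h,h'$ and $\lfloor N^{11/4}\rfloor$ leaves, with a hyperedge $\{h,h',l\}$ for each leaf $l$. Add one hyperedge joining $h$ and $h'$ to a vertex of the complete part. Then $a:=\pi_h=\pi_{h'}=\Theta(N^{-1/4})$, and the leaves have total mass $(1+o(1))a$. In the complete part $q_i=O(1/N)$. Thus $q=O(a)$ and $\|\pi\|_2=\Theta(a)$.

Condition on $x_h^{(0)}=x_{h'}^{(0)}=1$, an event of probability $1/4$, and recall that $\kappa=2\lambda$. Then $\bar\mu=(2+o_\Pr(1))a$. At time $1$, the leaves have state $1$ and the hubs have state $1/(1+e^\kappa)+o_\Pr(1)$. In the complete part $\Ex|x_i^{(1)}|=O(N^{-1/2})=o(a)$. By \eqref{eq:value}, $\kappa x^*\ge\pi(1-e^{-\kappa\bx^{(1)}})$. Therefore
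\[
\frac{x^*}a\ge\frac{1-e^{-\kappa}+2\big(1-e^{-\kappa/(1+e^\kappa)}\big)}\kappa+o_\Pr(1),
\qquad\text{while}\qquad\frac{\bar\mu}{\zeta a}=\frac4{1+e^\kappa}+o_\Pr(1).
\]
At $\kappa=1$ the first constant exceeds $1.10$ and the second is below $1.08$. By continuity the gap persists for $\kappa$ near $1$.
\end{proof}

\section{On classes of hypergraphs that satisfy the assumptions}\label{sec:examples}

\paragraph{Bounded codegrees}
Let $\bar D:=\frac1n\sum_iD_i$. Since $W_{ij}\le W_{ij}^2\le W_{ij}\max W$, we have
\[
\frac1{D_i}\le q_i\le\frac{\max W}{D_i},\qquad\frac1{\bar D}\le q\le\frac{\max W}{\bar D}.
\]
Suppose that $\max W=O(1)$. Then $q=o(1)$ exactly when the average degree diverges. If moreover all degrees are $\Theta(d)$, then $K=O(1)$ and $\|\pi\|_\infty=o(\|\pi\|_2)$, so the case $p=1/2$ is covered as soon as $d\gg\log n$. The condition $\varepsilon^2=o(\|\pi\|_2)$ of~\cite{CGL23} requires $d\gg\sqrt n\log n$, even if the hypergraph is an expander.

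\paragraph{Rings}
Let $V=\mathbb Z/n\mathbb Z$ and $2\le\ell\le n/8$, and let $H$ consist of all triples contained in an arc of $\ell+1$ consecutive vertices. This hypergraph is regular, with $D_i=3\ell(\ell-1)$ and $W_{ij}\le2\ell$. Each vertex has $2\ell$ neighbors, so $q=\qm=\Theta(1/\ell)$. Thus \eqref{eq:formula} holds for $p\ne1/2$ when $\ell\to\infty$, and for all $p$ when $\ell\gg\log n$.

On the other hand, the first Fourier mode gives $\nu\ge\cos(2\pi\ell/n)$. So \eqref{eq:old} forces $m=\Omega(n^2/\ell^2)$, and hence $\ell\gg n^{4/5}$.

The case $\ell=2$ is the one-dimensional torus simulated in~\cite{CGL23}. It has $q=5/18$, so \eqref{eq:formula} fails on it for the parameters of Theorem~\ref{thm:converse}. Those simulations used $p=1/2$, a case that Theorem~\ref{thm:converse} does not decide.

\paragraph{Erd\H{o}s--R\'enyi hypergraphs}
Let each triple be a hyperedge independently with probability $d/\binom{n-1}2$, so that the expected degree is $d$. In~\cite{CGL23} this model is treated for $d\ge n^{1+\Omega(1)}$. Our assumptions hold for all $d\gg\log n$, which is nearly optimal because there are isolated vertices when $d\le\frac12\log n$.

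\begin{proposition}
If $d\gg\log n$, then with high probability the Erd\H{o}s--R\'enyi hypergraph is connected and satisfies Assumption~\ref{ass:fluct} and $\|\pi\|_\infty=o(\|\pi\|_2)$. Hence \eqref{eq:formula} holds with high probability for every $p\in[0,1]$.
\end{proposition}
\begin{proof}
A set of $k\le n/2$ vertices is crossed by $k(n-k)(n-2)/2\ge\frac k2\binom{n-1}2$ triples. So the hypergraph is disconnected with probability at most $\sum_{k\ge1}n^ke^{-kd/2}=o(1)$.

By Chernoff's bound, all degrees are $(1+o(1))d$ with high probability. Then $K=O(1)$ and $\|\pi\|_\infty=O(1/n)=o(\|\pi\|_2)$.

Each codegree is binomial with mean $2d/(n-1)$. If $d\le\sqrt n$, a union bound gives $\max W\le4$ with high probability, so $\qm=O(1/d)$. If $d>\sqrt n$, Chernoff's bound gives $\max W=O(d/n+\log n)$ with high probability, so $\qm=O(\log n/\sqrt n)$. In both cases $\varepsilon=o(1)$.
\end{proof}

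\end{document}
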